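# Coalescence of Virtual Centers and Zeno Behavior in Coverage Control with Constant-Speed Unicycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A constant-speed unicycle cannot stop, so it performs Voronoi coverage by steering a virtual orbit center toward the centroid of its cell. The controller is defined only while the virtual centers are distinct, and we ask whether they remain so. We show that two of them can meet in finite time from an open set of initial states. The event-triggered controller, evaluated at current neighbor positions, then generates infinitely many events from almost every state in such a set, although its threshold is bounded away from zero. For every choice of speeds, gains and trigger parameters, this happens inside some rectangle with a smooth positive density, which disproves a published Zeno-freeness claim. With at least five robots, two of which have equal speeds and equal small thresholds, it happens inside every convex polygon for every positive $C^2$ density $\Phi$ such that $\Phi^{-1/4}$ is not convex. The uniform density is a borderline case. Under continuous feedback, pairwise meetings have measure zero while the centers stay in the interior, but two robots of equal speed can meet robustly just outside any vertex.

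## I. Introduction

In Voronoi coverage control, each robot is responsible for the points closest to it and moves toward their centroid [1]. For single integrators with a common gain, this rule also keeps the robots apart. Two centroids lie on opposite sides of the corresponding bisector, so the distance between two robots decays at most exponentially. A nondegeneracy theorem for the discrete Lloyd algorithm is proved in [2].

Fixed-wing aircraft are better described as unicycles with constant forward speed. Liu et al. [3] assign each such robot a virtual center and let these centers generate the partition. A virtual center can move only parallel to the heading of its robot, and the separation argument no longer applies. Later work uses a barrier function to keep the centers inside the region [4]. We know of no study of whether the controller of [3] can bring two centers together.

The question matters most when the controller is sampled. Triggered coverage algorithms have been designed around outdated position information [5], [6] and around a prescribed update rate [7]. For constant-speed unicycles, Zhou et al. [8] update the turning rate when its error reaches a threshold containing a positive, exponentially decaying term. Positive terms of this kind are a standard way to exclude Zeno behavior [9], [10], and [8, Theorem 1] asserts that it is excluded here. That proof treats the derivatives of the centroids as bounded. In fact they can grow like the reciprocal of the distance between two centers.

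In this work, we show that the closed loop can reach this singularity. Two nearby centers with slightly converging headings may correct each other's progress so that they stay on a collision course. With sampled inputs the corrections overshoot, and the events accumulate geometrically, much as the switches do in Fuller's problem [11]. The results are as follows.

1. No choice of the parameters in [8] excludes Zeno behavior for all regions and densities (Theorem 1).
2. For equal speeds, equal small thresholds and at least five robots, Zeno behavior occurs inside the region for every $C^2$ density with $\Phi^{-1/4}$ nonconvex, including every such density with two peaks (Theorem 2).
3. For the uniform density and continuous feedback, almost no solution that stays in the interior ends in a pairwise meeting (Theorem 3). This fails just outside the region (Theorem 2), and it can fail under triggering with unequal thresholds (Section IV).

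Section II states the model and the problem. Section III contains the analysis, Section IV gives an example, and Section V concludes. The two longer proofs are in the Appendix.

## II. Preliminaries and Problem Statement

### A. Notation

We identify $\mathbb C$ with $\mathbb R^2$, with scalar product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. "Null" and "almost every" refer to Lebesgue measure.

### B. Locational Optimization

Let $Q$ be a compact convex polygon and $\Phi$ a continuous positive density on $Q$. Distinct points $z_1,\dots,z_n$ have cells, masses and centroids

$$V_k=\{q\in Q:|q-z_k|\le|q-z_j|\ \forall j\},\qquad M_k=\int_{V_k}\Phi,\qquad C_k=\frac1{M_k}\int_{V_k}q\,\Phi .$$

The cost $H=\int_Q\min_k|q-z_k|^2\Phi\,dq$ satisfies $\partial H/\partial z_k=2M_k(z_k-C_k)$ [1].

The integral of a continuous function over the intersection of $Q$ with finitely many half-planes is locally Lipschitz in their bounding lines. It is $C^1$ when these lines are distinct and none contains an edge of $Q$. For distinct points in $\operatorname{int}Q$, differentiating the boundary gives the known formula (see [12])

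$$\frac{\partial C_k}{\partial z_k}=\sum_{j\ne k}\frac{1}{M_k|z_j-z_k|}\int_{V_j\cap V_k}(q-C_k)(q-z_k)^{\top}\Phi\,ds. \tag{1}$$

### C. Unicycle Model with Constant Speed

Robot $k$ has position $r_k$, heading $e_k=e^{i\theta_k}$ and speed $v_k>0$, with $\dot r_k=v_ke_k$ and $\dot\theta_k=u_k$. Fix $\omega_0,\gamma>0$. The virtual center is $z_k=r_k+i(v_k/\omega_0)e_k$, and we use $(z_k,\theta_k)_{k\le n}$ as the state. Put

$$w_k=\langle C_k-z_k,e_k\rangle,\qquad \kappa_k=\gamma v_k^2 .$$

The controllers of [3] and [8] both give

$$\dot z_k=\kappa_k\hat w_ke_k,\qquad \dot\theta_k=\omega_0(1-\gamma v_k\hat w_k). \tag{2}$$

In the *continuous law*, $\hat w_k=w_k$. In the *event-triggered law*, $\hat w_k(0)=w_k(0)$, and $\hat w_k$ is held until

$$|\hat w_k-w_k|=\sigma|w_k|+\mu_ke^{-\alpha_kt}. \tag{3}$$

At such an *event*, $\hat w_k$ is reset to $w_k$. Here $0<\sigma<1$ and $\mu_k,\alpha_k>0$. The trigger of [8] is the case $\mu_k=1/v_k$.

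*Remark 1.* We compute $C_k$ from the current virtual centers. The update formula in [8] mentions the neighbors' last transmitted values. However, the proof there uses the current centroid and resets the error to zero at every event, and (2)–(3) is that system.

### D. Problem Statement

Both laws require distinct virtual centers and cells of positive mass. A solution on $[0,T)$, with $T<\infty$, *coalesces* at $T$ if $z_j-z_k\to0$ for some $j\ne k$. We want to know when this happens for more than exceptional initial states.

**Definition 1.** A law is *robustly coalescent at a point $o$* if every neighborhood $N$ of $o$ admits a nonempty open set $U$ of initial states with the following property. From every state in $U$, the centers $z_1,z_2$ stay in $N$ and coalesce, while any other centers stay in $\operatorname{int}Q$. The event-triggered law is *robustly Zeno at $o$* if, in addition, almost every state in $U$ produces infinitely many events before coalescence.

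To exclude coalescence we use a volume argument familiar from celestial mechanics [13].

**Lemma 1.** Consider a locally Lipschitz vector field, bounded on bounded sets, on an open set of states with distinct centers. Let $E$ be a measurable set of initial states $x$ whose solutions are bounded and coalesce at times $T(x)$. Suppose that the Jacobian determinant of the flow is at least $c(x)$ for almost every $(t,x)$ with $x\in E$ and $t<T(x)$, where $c>0$ is measurable. Then $E$ is null.

*Proof.* By a countable decomposition, assume that $1/R\le T\le R$, that $c\ge1/R$, and that states and velocities are bounded by $R$. For $\delta<1/R$, the set $\{(t,x):x\in E,\ T(x)-\delta<t<T(x)\}$ has measure $\delta|E|$. The flow, with $t$ retained as a coordinate, maps it injectively into a bounded set on which two centers are within $2R\delta$ of each other. That set has measure $O(\delta^2)$. Hence $\delta|E|/R=O(\delta^2)$, and $|E|=0$. ∎

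## III. Problem Analysis and Main Results

### A. A Criterion for Coalescence

A *base configuration* places $z_1$ and $z_2$ at a point $o$, and the other centers at distinct points $z_3^*,\dots,z_n^*$ of $\operatorname{int}Q\setminus\{o\}$. If $n\ge3$ we require $o\in\operatorname{int}Q$. The first two robots share the cell

$$K=\{q\in Q:|q-o|\le|q-z_k^*|,\ k\ge3\}.$$

Choose orthonormal coordinates $(x,y)$ with origin $o$, of either orientation. A line $x=\xi y$ that meets $\operatorname{int}K$ cuts $K$ into $K_1=K\cap\{x\le\xi y\}$ and $K_2=K\cap\{x\ge\xi y\}$. Let $M_j(\xi)$ be their masses and $Y_j(\xi)$ the $y$-coordinates of their centroids. With integrals taken over the chord,

$$M_1Y_1'=\int y(y-Y_1)\Phi(\xi y,y)\,dy,\qquad M_2Y_2'=\int y(Y_2-y)\Phi(\xi y,y)\,dy. \tag{4}$$

Suppose that both robots head almost along the $y$-axis and that $z_2-z_1$ is a small positive multiple of $(1,-\xi)$. Then center $j$ advances at a rate close to $\kappa_jY_j(\xi)$. When center 2 falls behind, $\xi$ increases, and if $Y_2'>0$ it speeds up. The next lemma makes this feedback precise.

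**Lemma 2.** Suppose that the line $x=\xi^*y$ meets $\operatorname{int}K$ and that $\kappa_1Y_1(\xi^*)=\kappa_2Y_2(\xi^*)>0$. Put $y^*=Y_2(\xi^*)$.

(a) If $\kappa_1Y_1'(\xi^*)<\kappa_2Y_2'(\xi^*)$, the continuous law is robustly coalescent at $o$.

(b) Let $\Xi=[\xi_-,\xi_+]$ contain $\xi^*$, and let $x=\xi y$ meet $\operatorname{int}K$ for all $\xi\in\Xi$. The event-triggered law is robustly Zeno at $o$ if

- (T1) $Y_2>0$ and $Y_2'>0$ on $\Xi$;
- (T2) $Y_2(\xi_-)<\dfrac{y^*-\mu_2}{1+\sigma}$ and $Y_2(\xi_+)>\dfrac{y^*+\mu_2}{1-\sigma}$;
- (T3) $|Y_1(\xi)-Y_1(\xi^*)|<\sigma|Y_1(\xi)|+\mu_1$ on $\Xi$;
- (T4) $\kappa_1Y_1'(\xi^*)\ne\kappa_2Y_2'(\xi^*)$.

*Proof.* See Appendix A. ∎

For identical robots there is a purely geometric test. Let a line through $o$ meet $\operatorname{int}K$, and let $s$ be signed distance from $o$ along it. The segment joining the centroids of the two pieces of $K$ crosses the line at some $s=\bar s$. We call the line *homing* if

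$$\int_{\rm chord}s(\bar s-s)\,\Phi\,ds>0. \tag{5}$$

**Lemma 3.** Suppose that a homing line exists, $v_1=v_2$ and $\mu_1=\mu_2=\mu$. Then the continuous law is robustly coalescent at $o$. There is also $\varepsilon_0>0$, depending only on $K,\Phi,o$, such that the event-triggered law is robustly Zeno at $o$ whenever $\sigma,\mu<\varepsilon_0$.

*Proof.* Condition (5) forces $\int s\Phi\,ds\ne0$. Up to sign, this integral is the rate at which mass passes between the pieces as the line rotates about $o$. Since (5) is an open condition, we may assume that the two masses differ.

Orient the line so that $\bar s>0$. Take the $y$-axis perpendicular to the segment joining the centroids, with $y$ increasing in $s$. Direct the $x$-axis so that $M_1>M_2$. The line is then $x=\xi^*y$, and $Y_1=Y_2=y^*>0$ at $\xi^*$. By (4) and (5),

$$M_2Y_2'=-M_1Y_1'>0\quad\text{at }\xi^*.$$

This gives the hypothesis of Lemma 2(a), and also (T4).

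Fix $1<\lambda<M_1/M_2$. Put $b=\sigma y^*+\mu$ and $\xi_\pm=\xi^*\pm\lambda b/Y_2'(\xi^*)$. As $b\to0$,

$$Y_2(\xi_\pm)=y^*\pm\lambda b+o(b),\qquad \max_\Xi|Y_1-y^*|=\lambda\frac{M_2}{M_1}b+o(b).$$

The two bounds in (T2) are $y^*-b+o(b)$ and $y^*+b+o(b)$, and the right side of (T3) is $b+o(b)$. Thus (T1)–(T3) hold for small $b$. ∎

### B. Zeno Behavior

We first prescribe the controller and choose the environment.

**Theorem 1.** Fix any $n\ge2$, any $\sigma\in(0,1)$, and any positive $\gamma,\omega_0,v_k,\mu_k,\alpha_k$. There are a rectangle $Q$, a smooth positive density, and a point $o\in\operatorname{int}Q$ at which the continuous law is robustly coalescent and the event-triggered law is robustly Zeno.

*Proof.* Choose $y^\circ>\mu_2$ and put

$$y_-=\frac{y^\circ-\mu_2}{1+\sigma},\qquad y_+=\frac{y^\circ+\mu_2}{1-\sigma},\qquad y_1=\frac{\kappa_2}{\kappa_1}y^\circ .$$

Take $y_2>y_+$ and $0<3\rho<\min\{y_1,y_-\}$. Let $\phi_0,\phi_1,\phi_2$ be smooth radial bumps of unit mass. They are positive exactly on the open discs of radius $\rho$ about $(0,2\rho)$, $(-R,y_1)$ and $(R,y_2)$, respectively. Take $R$ so large that every line $x=\xi y$ with $|\xi|\le1$ separates the last two discs. Choose a large rectangle $Q$ about $o=0$, and put $z_3^*,\dots,z_n^*$ so far away that $K$ contains all three discs.

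First use the weight $\phi_0+N_1\phi_1+N_2\phi_2$. The line $x=\xi y$ cuts the first disc exactly when $|\xi|<1/\sqrt3$, and $0<y<3\rho$ on that disc. Choose $N_2>0$ so that

$$Y_2(-1/\sqrt3)=\frac{2\rho+N_2y_2}{1+N_2}\in(3\rho,y_-).$$

By (4), $Y_2'>0$ for $|\xi|<1/\sqrt3$, and $Y_2(1/\sqrt3)=y_2$. Choose $\Xi$ inside this open interval with $Y_2(\xi_-)<y_-$ and $Y_2(\xi_+)>y_+$.

As $N_1\to\infty$, we have $Y_1\to y_1$ uniformly. For large $N_1$, (4) therefore gives $Y_1'<0$ on $\Xi$. The equation $\kappa_1Y_1=\kappa_2Y_2$ then has a simple root $\xi^*\in\Xi$, and $y^*\to y^\circ$. All hypotheses of Lemma 2 hold for large $N_1$. Adding a small positive constant to the weight changes $Y_1,Y_2$ little in $C^1(\Xi)$ and preserves these hypotheses. ∎

Taking $\mu_k=1/v_k$ disproves the Zeno-freeness assertion of [8, Theorem 1], for the system described in Remark 1. In these solutions every virtual center stays inside $Q$, and every cell mass stays bounded away from zero.

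We next prescribe the environment.

**Theorem 2.** Let $Q$ be any convex polygon, and let $v_1=v_2$ and $\mu_1=\mu_2=\mu$. In each of the following cases there is a point $o$ at which the continuous law is robustly coalescent, and at which the event-triggered law is robustly Zeno for all sufficiently small $\sigma$ and $\mu$.

(a) $n\ge5$, $\Phi$ is $C^2$, and $\Phi^{-1/4}$ is not convex. Here $o\in\operatorname{int}Q$.

(b) $n=2$ and $\Phi$ is arbitrary. Here $o$ lies outside $Q$, as close as desired to any prescribed vertex.

Case (a) includes every $C^2$ density with two strict local maxima. The bounds on $\sigma$ and $\mu$ do not depend on the speed. For the trigger of [8], small $\mu$ therefore means a large speed.

*Proof.* By Lemma 3 it suffices to find a homing line.

(a) Choose an interior origin and an $x$-direction in which $\Phi^{-1/4}$ has negative second derivative. Normalize $\Phi(0)=1$, and put $a=\Phi_x(0)$ and $b=\Phi_{xx}(0)$. Then $4b>5a^2$. Define

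$$K=\{0\le y\le L,\ |x|\le\rho y\},\qquad A_j(\xi)=\int_0^1s^j\Phi(Ls\xi,Ls)\,ds,\qquad \eta=A_2/A_1 .$$

Substitute $q=Ls(\xi,1)$. This shows that the centroids of the halves $x\le0$ and $x\ge0$ are weighted averages of $L\eta(\xi)(\xi,1)$ over $[-\rho,0]$ and $[0,\rho]$, with weight $A_1$.

At $\xi=0$, as $L\to0$,

$$A_j\to\frac1{j+1},\qquad \frac{A_j'}L\to\frac a{j+2},\qquad \frac{A_j''}{L^2}\to\frac b{j+3}.$$

Hence $\eta\to2/3$, $\eta'/L\to a/18$ and $\eta''/L^2\to b/15-2a^2/27$. Put $\lambda=-\eta'(0)/\eta(0)$ and $P(\xi)=(1+\lambda\xi)\eta(\xi)$. Then $P'(0)=0$ and

$$\frac{P''(0)}{L^2}=\frac{\eta''-2\eta'^2/\eta}{L^2}\longrightarrow\frac{4b-5a^2}{60}>0 .$$

Fix a small $L$, and then $\rho\le1$ such that $P(\xi)>P(0)$ for $0<|\xi|\le\rho$. Both centroids satisfy $y+\lambda x>L\eta(0)$. Their segment therefore crosses $x=0$ at

$$\bar s>L\eta(0)=\frac{\int_0^Ls^2\Phi(0,s)\,ds}{\int_0^Ls\,\Phi(0,s)\,ds},$$

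which is (5) with $o$ at the apex.

The inequality persists when $o$ moves slightly up this line into $\operatorname{int}K$. Let $z_3^*,z_4^*,z_5^*$ be the reflections of $o$ in the three side lines of $K$. Place any further centers more than $2\operatorname{diam}K$ from $o$. For small $L$ all these points can be taken in $\operatorname{int}Q$, and the shared cell is $K$.

(b) Here $K=Q$. Let $A,B,B'$ be consecutive vertices. Draw the line from $A$ to a point of the edge $BB'$ near $B$, and put $o$ on its extension, at distance $h>0$ beyond $A$.

Let the line tend to $AB$, and measure $s$ from $A$. The centroid of the thin triangle tends to the point of $AB$ at $s_0=\int s^2\Phi/\int s\Phi$. The other centroid tends to an interior point of $Q$, so the crossing point also tends to $s_0$. The integral in (5) tends to

$$\int_{AB}(s+h)(s_0-s)\Phi\,ds=h\int_{AB}(s_0-s)\Phi\,ds,$$

which is positive by the Cauchy–Schwarz inequality. ∎

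### C. Absence of Coalescence

For a uniform triangle with $o$ at a vertex, the integral in (5) is zero. The following inequality shows that moving $o$ into the interior of a uniform convex cell works against coalescence.

**Lemma 4.** Let $K$ be a planar convex body with $0\in\operatorname{int}K$. Let its halves $x\le0$ and $x\ge0$ have areas $M_j$ and centroids $(x_j,y_j)$, $j=1,2$. Put

$$m_j=\frac{M_j}{|x_j|},\qquad b_j(s)=y_j-sx_j,\qquad I_p=\int_{K\cap\{x=0\}}y^p\,dy.$$

There is a real $s$ such that

$$|2I_1+m_jb_j(s)|<\sqrt{8m_jI_2},\qquad j=1,2. \tag{6}$$

*Proof.* Scale the chord to length $1$, and let $c\in(-\frac12,\frac12)$ be its midpoint. Then $I_1=c$ and $I_2=c^2+\frac1{12}$. Consider one half and drop the index. Let $a$ be the distance of its centroid from the chord, and $\ell(x)$ the length of its section at distance $x\ge0$.

The function $\ell$ is concave on its support, and $\ell(0)=1$. The profile $\ell_0=(1-x/(2M))_+$ has the same integral, and $\ell-\ell_0$ is first nonnegative and then nonpositive. This classical comparison with a triangle gives $aM\le\int x\ell_0=\frac23M^2$. Thus $m=\frac32u^2$ for some $u\ge1$.

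The Cauchy–Schwarz inequality gives the Carlson-type bound

$$2aM=\int(3a-x)\ell\le\int(3a-x)_+\ell\le\Big(9a^3\int\ell^2\Big)^{1/2}.$$

Let $y=c+\frac12+s^+x$ support $K$ at the top of the chord. The centroid lies vertically below this line by at least $\int\ell^2/(2M)\ge2m/9=u^2/3$. Hence $b(s^+)\le c+\frac12-u^2/3$. Since $\sqrt{12c^2+1}\ge3c+\frac12$,

$$\begin{aligned}\sqrt{8mI_2}-2I_1-mb(s^+)&\ge u(3c+\tfrac12)-2c-\tfrac32u^2(c+\tfrac12)+\tfrac12u^4\\&=\tfrac12(\tfrac12-c)\big(3(u-1)^2+1\big)+\tfrac12(u-1)(u^3+u^2-2u+2)>0.\end{aligned}$$

So $s^+$ satisfies the upper inequality in (6) for both halves. By reflection, the slope $s^-$ of a supporting line at the bottom of the chord satisfies the lower inequality for both.

For each $j$, (6) defines a nonempty interval $(\underline s_j,\overline s_j)$. Since $b_1$ increases and $b_2$ decreases, we have shown that $\underline s_2<s^+<\overline s_1$ and $\underline s_1<s^-<\overline s_2$. The two intervals therefore intersect. ∎

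**Theorem 3.** Let $\Phi$ be constant, and let $Q$, $n$, the speeds and the gains be arbitrary. Under the continuous law, the following initial states form a null set: those whose solution coalesces at some time $T$, with all centers in $\operatorname{int}Q$ on $[0,T]$ and no three centers equal at $T$.

*Proof.* See Appendix B. ∎

For the continuous law, robust coalescence depends on the division by cell mass in the centroid.

**Proposition 1.** In (2) take $\hat w_k=\int_{V_k}\langle q-z_k,e_k\rangle\Phi\,dq$, which is $M_kw_k$ when $M_k>0$. For every $Q$, $\Phi$ and $n$, almost every solution exists for all $t\ge0$ with distinct centers.

*Proof.* The field is locally Lipschitz wherever the centers are distinct, and it has linear growth. The function $H-(\int_Q\Phi)\sum_k|z_k|^2$ is concave, being an integral of minima of concave functions. Since $\hat w_k=-\frac12\langle\partial H/\partial z_k,e_k\rangle$, the divergence in the position variables is at least $-(\int_Q\Phi)\sum_k\kappa_k$ almost everywhere. The divergence in the headings is bounded on bounded sets. Liouville's formula, valid almost everywhere for locally Lipschitz fields, now verifies the hypothesis of Lemma 1. ∎

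## IV. An Example: Coalescence Caused by Triggering

Let $n=2$, let $\Phi=1$, and let $Q$ be the triangle with vertices $(0,0)$, $(-\frac12,\frac12)$ and $(1,2)$. With $o=0$, the line $x=\xi y$ meets the opposite side at height $1/(1-\xi)$. Therefore

$$Y_1=\frac13\Big(\frac12+\frac1{1-\xi}\Big),\qquad Y_2=\frac13\Big(2+\frac1{1-\xi}\Big).$$

At $\xi^*=0$ we have $Y_1=\frac12$, $Y_2=1$ and $Y_1'=Y_2'=\frac13$.

Move $o$ slightly up the $y$-axis into $\operatorname{int}Q$. By (4), these four numbers change only slightly. Choose the speeds so that $\kappa_1Y_1(0)=\kappa_2Y_2(0)$. Then $\kappa_1/\kappa_2$ is close to $2$, which gives (T4). A short interval $\Xi$ satisfies (T1), small $\sigma$ and $\mu_2$ give (T2), and $\mu_1=2$ gives (T3).

The event-triggered law is thus robustly Zeno at an interior point. For the same robots and region, Theorem 3 shows that continuous feedback almost never produces coalescence while the centers stay in the interior. This example chooses $\mu_1$ and $\mu_2$ independently, which goes beyond the choice $\mu_k=1/v_k$ in [8].

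## V. Conclusion

The virtual-center coverage law can steer two centers into each other, and a positive triggering threshold then fails to exclude Zeno behavior. A general Zeno-freeness proof must therefore control the separation of the centers or modify the law.

The open sets constructed here start with two centers close together, and we have not estimated the size of the full basin. For the uniform density, meetings of three or more centers remain open. So does the question of whether mass weighting also protects the event-triggered law.

## Appendix

### A. Proof of Lemma 2

We first force coalescence on an open set. We then show that finitely many events almost never achieve it. The constants $c>0$ and those in $O(\cdot)$ depend only on the data of the lemma and the controller. We choose $\beta$ small, and then $\varepsilon$ small in terms of $\beta$.

*1) Coalescence.* We treat (b) first. Write

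$$z_2-z_1=D(1,-\xi),\qquad \zeta=(t,z_1,\dots,z_n,\theta_1,\dots,\theta_n).$$

For $D>0$, the bisector of $z_1,z_2$ passes through their midpoint with normal $(1,-\xi)$. Treating $\xi$ as an independent variable, we have $w_j=W_j(\xi,\zeta)$ for $j=1,2$. By Section II-B, $W_j$ is $C^1$ for $\xi\in\Xi$ and positions near the base configuration, including $z_1=z_2$. At the base configuration with $e_1=e_2=(0,1)$, it equals $Y_j(\xi)$. For $k\ge3$, $w_k$ is Lipschitz in $\zeta$ near that configuration.

Write $e_1=(\sin\beta_1,\cos\beta_1)$ and $e_2=(-\sin\beta_2,\cos\beta_2)$. Let $U$ be the open set

$$|z_1|<\varepsilon,\quad 0<D<\varepsilon,\quad|\xi-\xi^*|<\beta,\quad 2\beta<\beta_1,\beta_2<3\beta,\quad|z_k-z_k^*|<\varepsilon\ \ (k\ge3).$$

Follow a solution from $U$ as long as $D>0$, $\xi\in\operatorname{int}\Xi$ and $t<\sqrt\varepsilon$. Since $\dot\zeta=O(1)$, we have $\beta<\beta_j<4\beta$ and $w_j=Y_j(\xi)+O(\beta)$ for $j=1,2$.

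Robots $k\ge3$ have no events, since $w_k$ changes by $O(\sqrt\varepsilon)$. Robot 1 has none by (T3), so $\kappa_1\hat w_1=\kappa_2y^*+O(\beta)$. By (T1), $w_2,\hat w_2\ge c$. With $F=\dot z_2-\dot z_1$, we obtain

$$\dot D=F_x=-\kappa_1\hat w_1\sin\beta_1-\kappa_2\hat w_2\sin\beta_2\le-c\beta, \tag{7}$$

$$D\dot\xi=-F_y-\xi F_x=\kappa_1\hat w_1-\kappa_2\hat w_2+O(\beta). \tag{8}$$

The trigger guarantees $(1-\sigma)w_2-\mu_2\le\hat w_2\le(1+\sigma)w_2+\mu_2$. By (T2), the right side of (8) is therefore negative near $\xi_+$ and positive near $\xi_-$. So $\xi$ stays away from both endpoints.

Events cannot accumulate while $D$ is bounded below, because $w_2$ is then Lipschitz in time and changes by at least $c$ between events. By (7), $D\to0$ at a time $T\le\varepsilon/(c\beta)<\sqrt\varepsilon$. All centers move by $O(\sqrt\varepsilon)$, which proves robust coalescence.

For (a), choose a short interval $\Xi$ on which $Y_1,Y_2>0$, with $\kappa_1Y_1-\kappa_2Y_2$ positive at $\xi_-$ and negative at $\xi_+$. Equations (7) and (8), with $\hat w_j=Y_j(\xi)+O(\beta)$, give the same conclusion.

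*2) Infinitely many events.* Let $0=t_0<t_1<\cdots$ be the sampling times of robot 2. Put $h_l=w_2(t_l)$ and $\mu(t)=\mu_2e^{-\alpha_2t}$. By (3), there are signs $s_l=\pm1$ with $h_{l+1}-h_l=s_l(\sigma h_{l+1}+\mu(t_{l+1}))$. Equivalently,

$$\sigma h_l+\mu(t_{l+1})=(1-s_l\sigma)\big(\sigma h_{l+1}+\mu(t_{l+1})\big).$$

It follows that

$$S(t)=\log\big(\sigma\hat w_2(t)+\mu(t)\big)+\sum_{l:\,t_{l+1}\le t}\log(1-s_l\sigma)$$

is continuous across events. Between events, $\dot S=\dot\mu/(\sigma\hat w_2+\mu)$. The vector $\chi=(\zeta,S,\hat w_1,\hat w_3,\dots,\hat w_n)$ is therefore continuous in time.

Use $(z_1,D,\xi)$ as coordinates in place of $(z_1,z_2)$, and fix all initial coordinates except $\xi(0)$. We claim that *for each finite sequence $(s_0,\dots,s_{m-1})$, $m\ge0$, at most one value of $\xi(0)$ produces exactly this sequence before coalescence.*

Suppose that two values do. For each solution put $t_{m+1}=T$ and $D_{m+1}=0$, and let $D_l,\xi_l,\zeta_l,S_l,\chi_l$ be the values at $t_l$. Write $\delta$ for the difference between corresponding quantities of the two solutions, and set

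$$\Delta=|\delta\xi_0|>0,\qquad E=\max_{l\le m+1}|\delta\chi_l|.$$

Below, $B$ denotes constants that may depend on $\beta$, but not on $\varepsilon$, $m$ or the signs.

Since the signs agree, $\delta S_l=\delta\log(\sigma h_l+\mu(t_l))$, and so $\delta h_l=O(E)$ for $l\le m$. Since $h_l=W_2(\xi_l,\zeta_l)$ and $\partial_\xi W_2\ge c$, also $\delta\xi_l=O(E)$.

Let $\bar F_l$ and $\bar f_l$ be the averages of $F$ and $\dot\chi$ over $[t_l,t_{l+1}]$. The integrands depend smoothly on time, headings and held values, all of which are affine in time on this interval. Hence both averages are $O(1)$ and have differences $O(E)$. By (7), $\bar F_{l,x}\le-c\beta$. Thus $\eta_l=-\bar F_{l,y}/\bar F_{l,x}$ satisfies $|\eta_l|\le B$ and $|\delta\eta_l|\le BE$.

For $l<m$, integrating $F$ gives $D_{l+1}(\xi_{l+1}-\eta_l)=D_l(\xi_l-\eta_l)$. With $\rho_l=D_{l+1}/D_l\in(0,1)$, this reads

$$\xi_{l+1}-\xi_l=(1-\rho_l)(\xi_{l+1}-\eta_l). \tag{9}$$

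The left side has modulus at least $c$, because $|h_{l+1}-h_l|\ge c$ while $\zeta$ changes by $O(\sqrt\varepsilon)$. Hence $c\le|\xi_{l+1}-\eta_l|\le B$. Now (9) gives $|\delta\rho_l|\le BE$, and $\rho_l\le\rho$ for some $\rho=\rho(\beta)<1$. Therefore

$$D_l\le\varepsilon\rho^l,\qquad|\delta D_{l+1}|\le\rho|\delta D_l|+B\varepsilon\rho^lE.$$

As $\delta D_0=\delta D_{m+1}=0$, we get $\sum_l|\delta D_l|\le B\varepsilon E$. The identity

$$\chi_{l+1}-\chi_l=(D_{l+1}-D_l)\,\bar f_l/\bar F_{l,x}$$

then yields $\sum_{l\le m}|\delta\chi_{l+1}-\delta\chi_l|\le B\varepsilon E$. Choose $\varepsilon$ with $B\varepsilon\le\beta\le\frac12$. Since $\delta\chi_0=O(\Delta)$, we conclude that

$$E=O(\Delta),\qquad\delta\chi_l=\delta\chi_0+O(\beta\Delta)\quad(l\le m+1). \tag{10}$$

In particular, corresponding times and headings differ by $O(\beta\Delta)$.

On the last interval the centers meet, so $\bar F_m$ is parallel to $(1,-\xi_m)$. Let $\bar e_j$ be the mean heading on that interval, and put $A_j=\langle\bar e_j,(\xi_m,1)\rangle$. Then

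$$\kappa_2h_mA_2=\kappa_1\hat w_1A_1 .$$

Since $\bar e_j=(0,1)+O(\beta)$, we have $A_j=1+O(\beta)$, and (10) gives $\delta A_j=O(\beta\Delta)$. Consequently

$$h_m=y^*+O(\beta),\qquad\kappa_2\,\delta h_m=\kappa_1\,\delta\hat w_1+O(\beta\Delta). \tag{11}$$

Also $h_0=y^*+O(\beta)$. For $l=0$ and $l=m$, the mean value theorem therefore gives

$$\delta S_l=\frac{\sigma\,\delta h_l}{\sigma y^*+\mu_2}+O(\beta\Delta).$$

By (10), $\delta h_m=\delta h_0+O(\beta\Delta)$.

Finally, continuity of the derivatives of $W_j$ gives, as $\beta\to0$,

$$\delta h_0=(Y_2'(\xi^*)+o(1))\,\delta\xi_0,\qquad\delta\hat w_1=(Y_1'(\xi^*)+o(1))\,\delta\xi_0 .$$

Substitution in (11) shows that $\kappa_2Y_2'(\xi^*)-\kappa_1Y_1'(\xi^*)=o(1)$, uniformly in $m$ and the signs. For small $\beta$ this contradicts (T4), and the claim follows.

There are countably many finite sign sequences. The states in $U$ with finitely many events thus meet each $\xi$-line in a countable set. They form a measurable set, since successive hitting times are measurable functions of the initial state. By Fubini's theorem this set is null. ∎

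The bound $D_l\le\varepsilon\rho^l$ uses only one solution. Together with (7), it shows that $T-t_l$ decays at least geometrically on the Zeno solutions.

### B. Proof of Theorem 3

Take $\Phi=1$. The field is $C^1$ when the centers are distinct and interior. By Liouville's formula and Lemma 1, it suffices to show that the time integral of its divergence is bounded below along each solution in question. We do so with a weight, in the spirit of Rantzer's density functions [14].

Fix such a solution. Its state has a limit at $T$, and its cell masses are bounded below. By (1), the only unbounded terms in the divergence come from the common edges of coalescing pairs. The pairs are disjoint, so we treat one of them, say $(1,2)$, meeting at the origin. Let $K$ be the cell of the origin among the distinct limit points. Write

$$d=z_2-z_1=|d|\nu,\qquad\nu=e^{i\psi},\qquad\tau=i\nu,$$

with $\psi$ real and continuous in time.

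From now on $e_1,e_2$ are the limiting headings. For each $\psi$, use the notation of Lemma 4 in the frame $(\nu,\tau)$, and put

$$C_j=x_j\nu+y_j\tau,\quad w_j=\langle e_j,C_j\rangle,\quad a_j=\langle e_j,\tau\rangle,\quad F=\kappa_2w_2e_2-\kappa_1w_1e_1 .$$

These are continuous periodic functions of $\psi$, since $0\in\operatorname{int}K$. As $t\to T$, we have $\dot d=F(\psi)+o(1)$. By (1), the pair contributes to the divergence the term

$$\Theta=\frac1{|d|}\Big[\sum_{j=1}^2\frac{\kappa_j}{M_j}(I_2a_j^2-I_1a_jw_j)+o(1)\Big]. \tag{12}$$

*1) The angle $\psi$ is bounded.* We have $|d|\dot\psi=\langle F,\tau\rangle+o(1)$. Near $T$, a direction with $\langle F,\tau\rangle>0$ can be crossed only with $\psi$ increasing. A direction with $\langle F,\tau\rangle<0$ can be crossed only with $\psi$ decreasing. It therefore suffices to show that $\langle F,\tau\rangle$ takes both signs.

If $e_2=\pm e_1$, then $F=f(\psi)e_1$ with $f=\kappa_2\langle e_1,C_2\rangle-\kappa_1\langle e_1,C_1\rangle$. This is positive at $\nu=e_1$, where $\langle e_1,\tau\rangle$ changes sign.

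Otherwise, choose $p$ with $\langle e_2,p\rangle=0$ and $\langle e_1,p\rangle=\langle e_1,\int_Kq\,dq\rangle$, and put $G=M_2C_2-p$. Then

$$F=AG,\qquad A=\sum_{j=1}^2\frac{\kappa_j}{M_j}e_je_j^{\top},$$

and $A(\psi)$ is uniformly positive definite. Let $\phi=\langle G,\nu\rangle$. Rotating the chord gives $G'=I_2\tau$, so $G=\phi\nu+\phi'\tau$. Moreover,

$$\phi(\psi)+\phi(\psi+\pi)=\int_K|\langle q,\nu\rangle|\,dq>0 .$$

If $\phi$ were positive everywhere, then $|d|\phi$ would be positive, with derivative $\langle G,AG\rangle+o(1)>0$ near $T$. This contradicts $d\to0$. So there is an arc on which $\phi>0$ and at whose ends $\phi=0$. On this arc $\phi'/\phi$ is unbounded above and below. Hence $\langle F,\tau\rangle=\phi\langle A\nu,\tau\rangle+\phi'\langle A\tau,\tau\rangle$ takes both signs.

*2) Lower bound for the divergence.* Let $s(\psi)$ be the midpoint of the interval of solutions of (6). It is continuous and periodic. Define

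$$\Lambda=\tfrac12\log|d|+\tfrac12\int_0^\psi s(\varphi)\,d\varphi .$$

Then $2|d|\dot\Lambda=\langle F,\nu+s\tau\rangle+o(1)$. Since $C_j=x_j(\nu+s\tau)+b_j(s)\tau$ and $x_1<0<x_2$,

$$\langle F,\nu+s\tau\rangle=\sum_{j=1}^2\frac{\kappa_j}{|x_j|}\,w_j\big(w_j-b_j(s)a_j\big).$$

Combining this with (12) gives

$$|d|(\Theta+\dot\Lambda)=\sum_{j=1}^2\frac{\kappa_j}{M_j}\Big[I_2a_j^2-\big(I_1+\tfrac12m_jb_j(s)\big)a_jw_j+\tfrac12m_jw_j^2\Big]+o(1).$$

Inequality (6) says precisely that each bracket is a positive definite form in $(a_j,w_j)$. This vector is nonzero, because $\tau$ and $C_j$ are linearly independent. By compactness in $\psi$, the sum has a positive lower bound. Thus $\Theta\ge-\dot\Lambda$ near $T$.

By the first part, $\Lambda$ is bounded above. Hence $\int^t\Theta$ is bounded below as $t\to T$. Summing over the pairs completes the proof. ∎
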